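\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hol}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cor}{\hat C_n^{(or)}}
\allowdisplaybreaks

\begin{document}

\title{On the total variation distance between an empirical conditional copula and its oracle under a simplifying assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a conditional copula does not vary with the covariate, it can be estimated to within $o_\PP(n^{-1/2})$ of the oracle empirical copula, which uses the true conditional margins. This theorem of F.~Portier and J.~Segers [Journal of Multivariate Analysis 166:160--181, 2018] transfers the limit theory of smooth functionals from the oracle to the estimator. We construct an estimator that has the same property and whose law, in addition, approaches that of the oracle in total variation. The limit theory of every statistic then transfers, whatever its regularity or rate of convergence. The result holds on compact subsets of the open unit cube for copulas that are smooth with a positive density there, and on the whole cube if this is so up to the boundary. For a scalar covariate, a H\"older exponent $s>1/2$ in the covariate suffices. For $d$ covariates, $s>d/2$ suffices if the margins are smooth enough in the response. Over a ball of bivariate copula densities of smoothness two, no procedure achieves the approximation when $s\le d/2$.

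\medskip
\noindent\textbf{Keywords:} Empirical copula process; Hoeffding decomposition; Le Cam deficiency; Local ranks; Simplifying assumption; Total variation.
\end{abstract}

\section{Introduction}

Consider a response $Y=(Y_1,\dots,Y_p)$ and a covariate $X$ such that the conditional distribution functions $F_j(y|x)=\PP(Y_j\le y\mid X=x)$ are continuous in $y$. Given $X=x$, the vector $U=(F_1(Y_1|X),\dots,F_p(Y_p|X))$ has uniform margins. Its distribution function is the conditional copula at $x$. Throughout, we work under the \emph{simplifying assumption}
\begin{equation}\label{eq:SA}
\text{$U$ is independent of $X$,}
\end{equation}
so that one copula $C$ describes the conditional dependence at all values of the covariate.

A statistician who knew the margins could turn an iid sample $(X_i,Y_i)$, $i=1,\dots,n$, into a sample $U_1,\dots,U_n$ from $C$. She could then form its empirical copula $\Cor$, the \emph{oracle}, and apply any rank procedure. How many of these procedures remain available when the margins must be estimated nonparametrically?

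\citet{HS15} conjectured that $C$ can still be estimated at the parametric rate. \citet{GOV15} gave sufficient conditions and checked them for structured margins. \citet[Theorems 2.1 and 3.1]{PS18} settled the nonparametric case. For $p=2$, a scalar covariate and margins with more than three derivatives, their estimator $\tilde C_n$ satisfies
\begin{equation}\label{eq:PS}
\sup_{u\in[\gamma,1-\gamma]^p}|\tilde C_n(u)-\Cor(u)|=o_\PP(n^{-1/2})
\end{equation}
for all $\gamma\in(0,1/2)$. \citet{NO23} obtained \eqref{eq:PS} under high-level conditions for general covariates, on sets that grow to or equal the unit cube. For particular functionals of estimated conditional ranks, see \citet{B11}, \citet{PH21} and \citet{EG26}. These results concern first-order expansions, and much of the information in the ranks is invisible at that order.

\begin{example}\label{ex:xi}
Let $p=2$. List the oracle sample by increasing first coordinate, cut the list into groups of $\lceil\log n\rceil$ points, and sort the second coordinates within each group. The empirical copula moves by at most $\lceil\log n\rceil/n$, so \eqref{eq:PS} holds for the result. Yet, if $r_1,\dots,r_n$ are the new ranks of the second coordinates, the coefficient $1-3\sum_i|r_{i+1}-r_i|/(n^2-1)$ of \citet{C21} tends to one for every $C$, including the independence copula.
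\end{example}

We therefore ask for an estimator that no test can tell from the oracle. Our contribution has three parts.
\begin{enumerate}
\item We rank the observations within strata and merge the rankings at random. Under high-level conditions, the resulting empirical copula satisfies \eqref{eq:PS}, and the total variation distance between its law and that of $\Cor$, as functions on $[\gamma,1-\gamma]^p$, tends to zero. Both are based on the same sample size. The value $\gamma=0$ is allowed when the conditions hold up to the boundary.
\item We verify the conditions in nonparametric models. For a scalar covariate, the assumptions on the margins are weaker than those of \citet{PS18}, and one bandwidth works for all H\"older exponents $s>1/2$. We also treat covariates of any dimension $d$.
\item We prove that the threshold $s>d/2$ cannot be lowered by any procedure.
\end{enumerate}
To our knowledge, no approximation in total variation was available for this problem. In the language of Le Cam's theory, as used by \citet{BL96} and \citet{N96}, it says that the deficiency of the data with respect to the oracle ranks vanishes. It requires more smoothness of $C$ than \eqref{eq:PS} does, and we show that some such price is unavoidable.

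Section~\ref{sec:main} defines the estimator and states the general theorem. Section~\ref{sec:models} treats concrete models and the lower bound. Section~\ref{sec:aux} presents the underlying results on merged ranks. All proofs are in the appendices.

\section{A stratified empirical conditional copula}\label{sec:main}

We first describe the construction (Section~\ref{sec:def}) and then compare it with the oracle (Section~\ref{sec:thm}).

\subsection{Set-up and definitions}\label{sec:def}

The covariate takes values in a standard Borel space and $p\ge2$ is fixed. The empirical copula of an $n\times p$ array with columnwise ranks $R_{ij}$ is $u\mapsto n^{-1}\sum_i\prod_j\ind\{R_{ij}\le nu_j\}$. The version based on generalized inverses differs from it by at most $p/n$. The oracle $\Cor$ is the empirical copula of $U_{ij}=F_j(Y_{ij}|X_i)$. Our estimator is built in three steps.

\emph{Strata.} Observation $i$ receives a label $B_i\in\{0,\dots,m\}$, computed by a common rule from $X_i$ and an independent random number attached to $i$. The rule and $m$ depend on $n$. Write $I_b=\{i:B_i=b\}$, $k_b=|I_b|$ and $\pi_b=\PP(B_i=b)$, and let $\mu_b$ be the law of $X_i$ given $B_i=b$. Stratum $0$ serves only for training and may be empty.

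\emph{Scores.} For $b\ge1$ and $i\in I_b$, put $S_{ij}=\hat F_{bj}(Y_{ij}|X_i)$. The measurable \emph{pilot} $\hat F_{bj}$ may depend on the labels and on the data in strata $0,\dots,b-1$. It is strictly increasing in $y$ on an interval that contains $Y_j$ almost surely. The choice $\hat F_{bj}(y|x)=y$ is allowed.

\emph{Merging.} Draw iid uniform variables $V_{ij}$ on $(0,1)$, independently of everything else. For each $b\ge1$ and each $j$, let $(Z_{ij})_{i\in I_b}$ be the rearrangement of $(V_{ij})_{i\in I_b}$ that has the same ranks as $(S_{ij})_{i\in I_b}$. For $i\in I_0$, put $Z_{ij}=V_{ij}$. The estimator $\hat C_n$ is the empirical copula of $Z$.

Rearranging uniform variables according to observed ranks is the device behind the empirical beta copula \citep{SST17}. Here it is applied in each stratum separately.

A pilot need not be close to $F_j$. It only has to remove the dependence on $x$ within its stratum. With the pilot held fixed, let $G_{bj}(\cdot|x)$ be the distribution function of $\hat F_{bj}(Y_j|x)$ given $X=x$, let $\bar G_{bj}=\int G_{bj}(\cdot|x)\,\mu_b(\dd x)$, and let $\bar G_{bj}^-$ be its quantile function. Define
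\begin{equation}\label{eq:Delta}
\Delta_{bj}(u|x)=G_{bj}\bigl(\bar G_{bj}^-(u)\,\big|\,x\bigr)-u,\quad 0<u<1,
\qquad\text{so that}\qquad \int\Delta_{bj}(u|x)\,\mu_b(\dd x)=0 .
\end{equation}
Let $\F_b$ be generated by all labels and by all random variables attached to the indices in $I_0\cup\dots\cup I_b$.

For $\alpha>0$, the H\"older ball $\Hol_{\alpha,M}$ consists of the functions whose derivatives of order at most $l=\lceil\alpha\rceil-1$ are bounded by $M$ and whose derivatives of order $l$ are $(\alpha-l)$-H\"older with constant $M$. Thus functions in $\Hol_{2,M}$ have a Lipschitz gradient. We write $\TV(A,A')=\sup_D|\PP(A\in D)-\PP(A'\in D)|$. For random functions on $[0,1]^p$, we write $d_\gamma$ for $\TV$ applied to their restrictions to $[\gamma,1-\gamma]^p$.

\subsection{Equivalence with the oracle}\label{sec:thm}

Fix $\gamma\in[0,1/2)$ and put $J=[\gamma/2,1-\gamma/2]$. As in \citet{PS18}, the letter G marks conditions on the distribution and the letter H marks conditions on the procedure.
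\begin{itemize}
\item[(G1)] The copula $C$ and its multivariate margins belong to $\Hol_{2,M}$ on the corresponding powers of $J$.
\item[(G2)] So do all their mixed derivatives in which no variable is differentiated more than once. Moreover, $c=\partial_1\cdots\partial_pC\ge1/M$ on $J^p$.
\item[(H1)] We have $m=o(n^{1/2})$ and $\pi_0=o(n^{-1/2})$. For some $a>0$ and all large $n$, $\min_{b\ge1}n\pi_b\ge n^a$.
\item[(H2)] There are $\F_{b-1}$-measurable $\eps_b\in[0,\infty]$ with $\sum_{b=1}^mk_b\eps_b^4=o_\PP(1)$ such that, for all $j$ and $\mu_b$-almost all $x$, the function $\Delta_{bj}(\cdot|x)$ is bounded by $\eps_b$ and is $\eps_b$-Lipschitz on $J\cap(0,1)$.
\end{itemize}
The bivariate Gaussian, Student, Gumbel and positive-parameter Clayton copulas satisfy (G1) and (G2) for every $\gamma>0$, being infinitely differentiable with a positive density on the open square. For $\gamma=0$, the two conditions amount to $c$ being positive with a Lipschitz gradient on the closed cube. The bivariate Frank and Plackett copulas are examples.

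\begin{theorem}\label{thm:main}
Assume \eqref{eq:SA}, \textup{(G1)}, \textup{(H1)} and \textup{(H2)}. Then
\begin{equation}\label{eq:sup}
\sup_{u\in[\gamma,1-\gamma]^p}|\hat C_n(u)-\Cor(u)|=o_\PP(n^{-1/2}).
\end{equation}
If \textup{(G2)} holds as well, then
\begin{equation}\label{eq:tv}
d_\gamma(\hat C_n,\Cor)\to0 .
\end{equation}
The law of $(X,Y)$ may depend on $n$, provided that the constants in the conditions do not.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Relation \eqref{eq:sup} compares the two functions on the same sample. In particular, it gives $n^{1/2}(\hat C_n-C)$ the Gaussian limit of the ordinary empirical copula process \citep{S12}. Relation \eqref{eq:tv} compares their laws. It implies $\TV(T_n(\hat C_n),T_n(\Cor))\to0$ for \emph{every} sequence of possibly randomized statistics $T_n$ that depend only on the restriction to $[\gamma,1-\gamma]^p$. When $\gamma=0$, this covers the level and power of rank tests, the coverage of bootstrap confidence sets, and the limit laws of copula density estimators and of the coefficient in Example~\ref{ex:xi}.

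\section{Nonparametric conditional margins}\label{sec:models}

We now choose strata and pilots that satisfy (H1) and (H2), first for one covariate and then for several. The proofs are in Appendix~\ref{app:models}.

\subsection{A scalar covariate}

No pilot is needed here. Draw an offset $\vartheta$ uniformly from $(0,1)$, stratify by the value of $\lfloor X_i/h_n+\vartheta\rfloor$, and take $S_{ij}=Y_{ij}$ and $I_0=\emptyset$. The offset only serves to avoid very short bins at the unknown ends of the support.
\begin{itemize}
\item[(G3)] The variable $X$ takes values in a bounded interval, on which it has a density of at least $1/M$. The functions $F_j(\cdot|x)$ have densities $f_j(\cdot|x)$. For some $s\in(1/2,1]$ and all $j,x,x',y$,
\begin{align*}
|F_j(y|x)-F_j(y|x')|&\le M|x-x'|^s,\\
|f_j(y|x)-f_j(y|x')|&\le M|x-x'|^sf_j(y|x')\qquad\text{if }F_j(y|x')\in[\gamma/4,1-\gamma/4].
\end{align*}
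\end{itemize}

\begin{theorem}\label{thm:scalar}
Assume \eqref{eq:SA}, \textup{(G1)} and \textup{(G3)}, and let $nh_n^2\to\infty$ and $nh_n^{4s}\to0$. Then \eqref{eq:sup} holds. Under \textup{(G2)}, so does \eqref{eq:tv}.
\end{theorem}

The bandwidth $h_n=n^{-1/2}\log n$ is admissible for all $s$ and $\gamma$. The distributional assumptions of \citet[Theorem 3.1]{PS18} imply (G1) and (G3), with $s=1$, for every $\gamma>0$. Hence $\hat C_n$ satisfies the conclusion of that theorem under weaker assumptions. In particular, the conditional densities need not be continuous in $y$.

\subsection{Several covariates and the smoothness threshold}

For $s,t,\alpha>0$ and $M>1$, let $\mathcal P$ be the set of laws of $(X,Y)$ on $[0,1]^d\times[0,1]^p$ that satisfy \eqref{eq:SA} and the following requirements. The densities $f_X$, $f_j$ and $c$ take values in $[1/M,M]$. Each function $x\mapsto f_j(y|x)$ is in $\Hol_{s,M}$, each function $y\mapsto f_j(y|x)$ is in $\Hol_{t,M}$, and $c\in\Hol_{\alpha,M}$. Put
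\[
\mathcal D_n(\gamma)=\inf_{\tilde C_n}\,\sup_{P\in\mathcal P}\,d_\gamma(\tilde C_n,\Cor),
\]
where the infimum is over all randomized estimators.

\begin{theorem}\label{thm:threshold}
\textup{(i)} Let $\alpha=2$. Suppose that $d/s+1/t<2$, or that $d=1$ and $s>1/2$. There are strata and pilots for which \eqref{eq:sup} and \eqref{eq:tv} hold with $\gamma=0$, uniformly over $\mathcal P$. In particular, $\mathcal D_n(0)\to0$.

\textup{(ii)} Let $p=2$ and $\alpha\le1+d/(2s)$. Then $\liminf_n\mathcal D_n(\gamma)>0$ for every $t>0$ and $\gamma\in[0,1/2)$.
\end{theorem}

Take $p=\alpha=2$. With one covariate, the oracle can be reproduced in total variation if and only if $s>1/2$. With $d$ covariates, this is possible for sufficiently large $t$ if and only if $s>d/2$.

\subsection{Further comments}

\paragraph{Smoothness of the copula.} A bivariate copula with a Lipschitz density satisfies (G1). Theorem~\ref{thm:threshold}(ii) with $\alpha=1$ therefore shows that (G1) alone cannot give \eqref{eq:tv} uniformly, for any estimator and any finite order of smoothness of the margins.

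\paragraph{Scope.} Our estimator is randomized, and we make no claim about the total variation distance for the local linear estimator of \citet{PS18}. The proof of \eqref{eq:tv} uses compactness and provides no rate. For $d\ge2$ and $\alpha=2$, we leave open the range $s>d/2$, $d/s+1/t\ge2$.

\section{Auxiliary results on merged ranks}\label{sec:aux}

Covariates play no role in this section. Let $U_1,\dots,U_n$ be iid with a copula density $c$, possibly depending on $n$, such that $\log c\in\Hol_{2,M}$ on $[0,1]^p$. Let the labels be iid, independent of the $U_i$, and subject to (H1). Let $Z$ be the merged array built from the scores $S_{ij}=U_{ij}$. Let $Z^\circ$ be built from the same $U$ and $V$ with all observations in stratum $1$. The ranks of $Z^\circ$ are those of $U$. The proofs for this section are in Appendix~\ref{app:aux}.

\begin{theorem}\label{thm:merge}
We have $\TV(Z,Z^\circ)\to0$.
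\end{theorem}

Thus all comparisons between observations in different strata can be discarded and redrawn at random, with no asymptotic effect on the law of the rank matrix. The labels are not part of the arrays being compared. That hiding labels can bring two laws much closer is familiar from permutation mixtures \citep{HNW24}. There the observations are independent given the labels, which is not the case here.

The proof upgrades closeness of empirical processes to closeness in total variation. For an array $A$ with rows $A_i$, write
\[
\G^A(u)=n^{-1/2}\sum_{i=1}^n\bigl[\ind\{A_i\le u\}-C(u)\bigr],
\]
and let $\G_j^A$ be its $j$th margin. Consider a sequence of arrays with $n$ exchangeable rows in $[0,1]^p$ and densities $q_n$. Call it \emph{insertion regular} if there are arrays $\tilde Z$ with $n-1$ rows and positive densities $\tilde q_n$, measurable functions $H_n$ and a constant $K$ such that, uniformly in $y,y'\in(0,1)^p$,
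\begin{gather}
\E\biggl[\Bigl\{\frac{q_n(\tilde Z,y)}{\tilde q_n(\tilde Z)\,c(y)}\Bigr\}^{1/2}-1-H_n(\tilde Z,y)\biggr]^2=o(1/n),\label{eq:ins1}\\
\E H_n(\tilde Z,y)^2\le K/n,\qquad \E\{H_n(\tilde Z,y)-H_n(\tilde Z,y')\}^2\le K|y-y'|/n.\label{eq:ins2}
\end{gather}

\begin{proposition}\label{prop:crit}
Let $A$ and $A'$ be insertion regular and defined on a common probability space. If $\|\G^A\|_\infty=O_\PP(1)$ and $\|\G^A-\G^{A'}\|_\infty=o_\PP(1)$, then $\TV(A,A')\to0$.
\end{proposition}

\begin{proposition}\label{prop:ins}
The merged array $Z$ is insertion regular.
\end{proposition}

Proposition~\ref{prop:crit} is a product-space relative of the compactness criterion of \citet{DMN92} for Wiener functionals, and its proof uses the decomposition underlying the inequality of \citet{ES81}. Proposition~\ref{prop:ins} starts from the formula of \citet{H51} for the rank likelihood; see \citet{HNW14} for an analysis of that likelihood in Gaussian copula models. We expand only the ratio of two consecutive rank likelihoods.

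\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In all appendices, $K$ is a constant that does not depend on $n$ or on the stratum and may change from line to line. We write $\dot C_j=\partial_jC$.

\paragraph{Preliminary step: reduction to the closed cube.}
Let $W_{ij}=\bar G_{bj}(S_{ij})$ for $i\in I_b$, $b\ge1$. Given $\F_{b-1}$, each column of $W$ in stratum $b$ is an iid uniform sample with the same ranks as the scores. As the pilots are strictly increasing, $G_{bj}(S_{ij}|X_i)=U_{ij}$. Therefore, almost surely, for all rational $u\in(0,1)$,
\begin{equation}\label{eq:WU}
W_{ij}\le u\iff U_{ij}\le u+\Delta_{bj}(u|X_i).
\end{equation}

Suppose that $\gamma>0$ and fix $\gamma/2<\gamma_1<\gamma_2<\gamma_3<\gamma$. Say that two numbers \emph{agree at level} $\theta$ if they have the same projection on $[\theta,1-\theta]$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to one on $[\gamma_1,1-\gamma_1]$ and supported in the interior of $J$. Apply Lemma~\ref{lem:boundary} independently to each $U_i$, attaching the additional random numbers to $i$. This gives vectors $U_i^*$ that agree with $U_i$ at level $\gamma_1$ and whose copula $C^*$ is regular on the closed cube. If $\gamma=0$, take $\chi=1$ and $U^*=U$. In that case $\Delta_{bj}(\cdot|x)$ tends to zero at both endpoints for $\mu_b$-almost all $x$, because each limit has constant sign and mean zero.

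The event $\mathcal E_n=\{\min_{b\ge1}k_b\ge n^a/2\}$ has probability tending to one, by (H1) and Chernoff's bound. Choose $\eta_n\to0$ with $\PP(\sum_bk_b\eps_b^4>\eta_n)\to0$. Call stratum $b$ \emph{good} if $\mathcal E_n$ occurs and $\sum_{1\le b'\le b}k_{b'}\eps_{b'}^4\le\eta_n$. This event belongs to $\F_{b-1}$, and all strata are good with probability tending to one. Put $\Delta^*_{bj}=\chi\Delta_{bj}$ in good strata and $\Delta^*_{bj}=0$ in the others. For large $n$, the map $u\mapsto u+\Delta_{bj}^*(u|x)$ is an increasing bi-Lipschitz bijection of $[0,1]$. Define $W^*_{ij}$ by
\[
W_{ij}^*+\Delta^*_{bj}(W_{ij}^*|X_i)=U^*_{ij},
\]
and let $Z^*$ be the merged array built from the scores $W^*$ and the same $V$.

Suppose all strata are good. If $\gamma=0$, then \eqref{eq:WU} gives $W^*=W$ and $Z^*=Z$. If $\gamma>0$ and $n$ is large, it shows that $W^*$ and $W$ agree at level $\gamma_2$. Within a stratum and a column, entries in $(\gamma_2,1-\gamma_2)$ then have the same ranks in both arrays. Entries not exceeding $\gamma_2$ receive the smallest values of $V$. All those values are below $\gamma_3$, except with probability at most $2e^{-k_b/K}$, by Hoeffding's inequality for the two binomial counts. The upper tail is treated in the same way. Hence $Z^*$ and $Z$ agree at level $\gamma_3$ with probability tending to one. With probability tending to one, fewer than $n\gamma$ entries of any column lie in either of the two tails, and then the empirical copulas of $Z^*$ and $Z$ coincide on $[\gamma,1-\gamma]^p$. The last argument applies to $U^*$ and $U$ as well.

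It thus suffices to prove the theorem for the starred variables, on the whole cube. We drop the stars and replace $\eps_b$ by $K\eps_b$ in good strata and by zero in the others. From now on, $C\in\Hol_{2,K}$ on $[0,1]^p$, and $\log c\in\Hol_{2,K}$ under (G2). The functions $\Delta_{bj}(\cdot|x)$ are centred as in \eqref{eq:Delta}, bounded by $\eps_b$ and $\eps_b$-Lipschitz on $[0,1]$, and
\begin{equation}\label{eq:eta}
\sum_bk_b\eps_b^4\le K\eta_n\qquad\text{surely.}
\end{equation}
Given $\F_{b-1}$, the pairs $(W_i,U_i)$, $i\in I_b$, are iid, with $|W_{ij}-U_{ij}|\le\eps_b$. By \eqref{eq:SA}, the distribution function of $W_i$ is the copula
\begin{equation}\label{eq:Cb}
C_b(u)=\int C\bigl(u+\Delta_b(u|x)\bigr)\,\mu_b(\dd x),\qquad \Delta_b(u|x)=\bigl(\Delta_{bj}(u_j|x)\bigr)_{j\le p}.
\end{equation}
The linear term in a Taylor expansion integrates to zero, so $\|C_b-C\|_\infty\le K\eps_b^2$. This is the cancellation exploited by \citet{GOV15} and \citet{PS18}.

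\paragraph{First step: linearization.} We show that, uniformly on $[0,1]^p$,
\begin{equation}\label{eq:lin}
\G^Z(u)-\sum_j\dot C_j(u)\,\G_j^Z(u_j)=\G^U(u)-\sum_j\dot C_j(u)\,\G^U_j(u_j)+o_\PP(1).
\end{equation}
Work on $\mathcal E_n$. Fix $b\ge1$, condition on $\F_{b-1}$ and write $k=k_b$. Let $r_j=\#\{i\in I_b:V_{ij}\le u_j\}$. Let $v_j=v_{bj}(u_j)$ be the $r_j$th smallest of the $W_{ij}$, $i\in I_b$, except that $v_j=0$ if $r_j=0$ and $v_j=1$ if $u_j=1$. Then $Z_i\le u$ if and only if $W_i\le v$. Moreover, $|v_j-u_j|$ is at most the sum of the Kolmogorov distances of two uniform samples of size $k$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
\begin{equation}\label{eq:DKW}
\PP\Bigl(\sup_u|v-u|_\infty>x\Bigr)\le4p\,e^{-kx^2/2}.
\end{equation}
Define
\[
D_b(u)=\sum_{i\in I_b}\bigl[\ind\{W_i\le v\}-\ind\{U_i\le u\}\bigr]-k\{C_b(v)-C(u)\}.
\]

To bound its mean, fix $i\in I_b$. Let $v_j'$ be the $r_j$th smallest of the other $k-1$ entries of column $j$, with $v_j'=0$ if $r_j=0$ and $v_j'=1$ if $r_j=k$. The events $\{W_i\le v\}$ and $\{W_i\le v'\}$ coincide almost surely, and $v'$ is independent of $W_i$. Also, $v_j'\ge v_j$ and $\E(v_j'-v_j)\le\E\{r_j/k-r_j/(k+1)\}\le1/k$. As $C_b$ is a copula,
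\[
|\E D_b(u)|=k\,|\E\{C_b(v')-C_b(v)\}|\le p .
\]

To bound its size, replace $v$ by a deterministic point $w$ with $|w-u|_\infty\le3k^{-1/4}$. The result is a sum of $k$ iid, centred and bounded terms. Their variance is at most $Kk^{-1/4}$, since $\eps_b\le Kk^{-1/4}$. By Bernstein's inequality, its modulus exceeds $k^{2/5}$ with probability at most $2\exp(-k^{1/20}/K)$. Take a union bound over $w$ and $u$ on a grid of mesh $1/k$, use monotonicity between grid points, and apply \eqref{eq:DKW}. For some $a'>0$ and large $n$, we get $\|D_b\|_\infty\le2k^{2/5}$ outside an event of conditional probability at most $\exp(-n^{a'})$.

Set $D_b$ to zero on that exceptional event. Its conditional mean is then at most $p+1$ in modulus. Since $\sum_bk_b^{4/5}\le Kn^{1-a/5}$ and $m=o(n^{1/2})$, Azuma's inequality given the labels and a union bound yield
\[
\max_{u\in\{0,1/n,\dots,1\}^p}\Bigl|\sum_bD_b(u)\Bigr|=o_\PP(n^{1/2}).
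\]

Next, $C_b(v)-C(u)=\sum_j\dot C_j(u)(v_j-u_j)+O(\eps_b^2+|v-u|^2)$. By \eqref{eq:eta} and the Cauchy--Schwarz inequality, $\sum_bk_b\eps_b^2=o(n^{1/2})$. By \eqref{eq:DKW}, $\sum_bk_b\sup_u|v-u|^2=O_\PP(m)$. Finally, $k_0=o_\PP(n^{1/2})$. Hence, uniformly on the grid,
\[
\G^Z(u)-\G^U(u)=\sum_j\dot C_j(u)\,\zeta_j(u_j)+o_\PP(1),\qquad \zeta_j(u_j)=n^{-1/2}\sum_{b\ge1}k_b\{v_{bj}(u_j)-u_j\}.
\]
As $\zeta_j(1)=0$, setting all coordinates but one equal to $1$ gives $\zeta_j=\G_j^Z-\G_j^U+o_\PP(1)$. This proves \eqref{eq:lin} on the grid. It extends to the cube, because $\dot C_j$ is Lipschitz and the largest number of entries of a column of $U$ or $Z$ in an interval of length $1/n$ is $O_\PP(\log n)$.

\paragraph{Second step: proof of \eqref{eq:sup}.}
The processes $\G^U$ and $\G_j^Z=\G_j^V$ are bounded in probability and asymptotically equicontinuous, uniformly in $C$ \citep[Section 2.8]{VW96}. By \eqref{eq:lin}, so is $\G^Z$. Let $\hat v_j$ be the order statistic of rank $\lfloor nu_j\rfloor$ in column $j$ of $Z$, with value zero at rank zero. Then
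\[
n^{1/2}\{\hat C_n(u)-C(u)\}=\G^Z(\hat v)+n^{1/2}\{C(\hat v)-C(u)\},\qquad
n^{1/2}(\hat v_j-u_j)=-\G_j^Z(\hat v_j)+O(n^{-1/2}).
\]
It follows that $n^{1/2}(\hat C_n-C)$ equals the left-hand side of \eqref{eq:lin} up to $o_\PP(1)$. In the same way, $n^{1/2}(\Cor-C)$ equals the right-hand side up to $o_\PP(1)$.

\paragraph{Third step: proof of \eqref{eq:tv}.}
Assume (G2). By a change of variables in \eqref{eq:Cb}, the copula $C_b$ has density
\[
c_b(u)=\int c\bigl(u+\Delta_b(u|x)\bigr)\prod_j\{1+\Delta_{bj}'(u_j|x)\}\,\mu_b(\dd x).
\]
Both $\Delta_{bj}(u_j|\cdot)$ and, for almost every $u_j$, $\Delta'_{bj}(u_j|\cdot)$ have mean zero under $\mu_b$. Hence $|c_b-c|\le K\eps_b^2$ almost everywhere, and
\[
\int c_b\log(c_b/c)\le\int(c_b-c)^2/c\le K\eps_b^4 .
\]
Compare the joint law of the labels and $(W_i)_{i\notin I_0}$ with that of the labels and $(U_i)_{i\notin I_0}$. By the chain rule over the strata, convexity and \eqref{eq:eta}, their Kullback--Leibler divergence is at most $K\eta_n$. The array $V$ is independent of both. By Pinsker's inequality, replacing the scores $W$ by $U$ changes the law of $Z$ by $o(1)$ in total variation. After this replacement we are in the setting of Theorem~\ref{thm:merge}, whose proof uses from this appendix only the first step. The empirical copula of $Z^\circ$ is $\Cor$, and \eqref{eq:tv} follows. \qed

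\section{Proofs for Section \ref{sec:models}}\label{app:models}

\subsection{Proof of Theorem \ref{thm:scalar}}

Outside a set of offsets of probability $O(n^{-1/4})$, every bin that meets the support does so in an interval of length at least $n^{-1/4}h_n$. It suffices to treat an arbitrary deterministic sequence of the remaining offsets. Then $m=O(1/h_n)=o(n^{1/2})$ and eventually $n\pi_b\ge n^{1/4}$, which is (H1).

Let $\eps=Mh_n^s$, and let $\bar F$ and $\bar f$ be the averages of $F_j(\cdot|x)$ and $f_j(\cdot|x)$ under $\mu_b$. For $x$ in bin $b$ we have $|F_j(\cdot|x)-\bar F|\le\eps$, so $|\Delta_{bj}|\le\eps$. If $\bar F(y)\in J$ and $n$ is large, then $F_j(y|x')\in[\gamma/4,1-\gamma/4]$ for all $x'$ in the bin. Averaging (G3) over $x'$ gives $|f_j(y|x)-\bar f(y)|\le\eps\bar f(y)$. Integration between two quantiles of $\bar F$ shows that $\Delta_{bj}(\cdot|x)$ is $\eps$-Lipschitz on $J\cap(0,1)$. Since $n\eps^4\to0$, (H2) holds, and Theorem~\ref{thm:main} applies. \qed

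\subsection{Proof of Theorem \ref{thm:threshold}(i)}

Take any sequence of laws in $\mathcal P$. Conditions (G1) and (G2) hold with $\gamma=0$ and a fixed constant. If $d=1$ and $s>1/2$, so does (G3), with exponent $\min(s,1)$, and the preceding proof applies. In the other case, $r_0=1/(2+d/s+1/t)>1/4$. Fix $r\in(1/4,r_0)$.

We use a standard piecewise polynomial estimator of $f_j$ based on $N$ observations. Divide $[0,1]^d\times[0,1]$ into boxes with sides $h_1\asymp N^{-r_0/s}$ in $x$ and $h_2\asymp N^{-r_0/t}$ in $y$. Take an orthonormal basis, on the unit box, of the polynomials of degree less than $\lceil s\rceil$ in each coordinate of $x$ and less than $\lceil t\rceil$ in $y$. Let $e$ be this vector of functions, transported affinely to a given box and set to zero elsewhere. On that box, put $\hat f_j=e^\top\hat\Gamma^{-1}\hat g$ (or $1$ if $\hat\Gamma$ is singular), where
\[
\hat\Gamma=\frac1{Nh_1^dh_2}\sum_i\int(ee^\top)(X_i,y)\,\dd y,\qquad \hat g=\frac1{Nh_1^dh_2}\sum_ie(X_i,Y_{ij}).
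\]
Let $\mathcal I_x$ and $\mathcal I_y$ be the Lagrange interpolation operators on the box. The identity $f-\mathcal I_x\mathcal I_yf=(f-\mathcal I_xf)+\mathcal I_x(f-\mathcal I_yf)$ yields a bounded vector $\theta$ with $|f_j-e^\top\theta|\le KN^{-r_0}$ there. Thus $|\E(\hat g-\hat\Gamma\theta)|\le KN^{-r_0}$. The eigenvalues of $\E\hat\Gamma$ are at least $1/M$. Since $Nh_1^dh_2\asymp N^{2r_0}$, Bernstein's inequality and a union bound show that $\hat\Gamma$ and $\hat g$ are within $O_\PP(N^{-r_0}\sqrt{\log N})$ of their means on all boxes. Truncate $\hat f_j$ to $[1/M,M]$ and normalize it to integrate to one in $y$. Then
\[
\delta=\max_j\sup_{x,y}|f_j(y|x)/\hat f_j(y|x)-1|=O_\PP(N^{-r}).
\]

Choose a fixed $m$ and exponents $1/4=a_0<\dots<a_m=1$ with $a_b<4ra_{b-1}$. Draw the labels independently of the data, with $\pi_b=n^{a_b-1}$ for $b<m$. Then (H1) holds. Let $\hat F_{bj}(\cdot|x)$ be the distribution function of $\hat f_j(\cdot|x)$ computed from stratum $b-1$. The density of $G_{bj}(\cdot|x)$ on $[0,1]$ lies in $[1-\delta,1+\delta]$, and so does that of $\bar G_{bj}$. We may therefore take $\eps_b=4\delta$ if $\delta\le1/2$, and $\eps_b=\infty$ otherwise. As $k_b\eps_b^4=O_\PP(n^{a_b-4ra_{b-1}})=o_\PP(1)$, (H2) holds, and Theorem~\ref{thm:main} applies. \qed

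\subsection{Proof of Theorem \ref{thm:threshold}(ii)}

We exhibit two copulas that the oracle separates better than the data do. The margins are drawn from a prior made of independent bumps, a common tool for lower bounds on functionals \citep[e.g.,][]{RTLV09}.

Divide $[0,1]^d$ into cubes $x_l+h[0,1]^d$ with $h\asymp n^{-1/(2s+d)}$. Let $\phi$ be smooth on $\mathbb R^d$, with values in $(0,1]$ on $(0,1)^d$ and zero elsewhere. Let the $\omega_l$ be iid with density $w_0(\omega)=\cos^2(\pi\omega/2)$ on $[-1,1]$. Take $X$ uniform, $F_2(y|x)=y$ and
\[
F_1^\omega(y|x)=y+\delta\,y(1-y)\sum_l\omega_l\,\phi\{(x-x_l)/h\},\qquad\delta=\delta_0h^s .
\]
For a small fixed $\delta_0\le1/2$, these margins meet the requirements of $\mathcal P$. For constants $A\ge1$ and $\lambda\in(0,1]$, put $\nu=\lceil A/\delta\rceil$ and
\[
c_0=1,\qquad c_1=1+\lambda n^{-1/2}\zeta,\qquad\zeta(u)=\cos(2\pi\nu u_1)\cos(2\pi u_2).
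\]
The assumption on $\alpha$ gives $n^{-1/2}\nu^\alpha\le KA^\alpha$. Hence $c_1$ is admissible if $\lambda$ is small enough given $A$. Note also that $\nu^2/n\to0$. Let $\bar P_0,\bar P_1$ be the laws of the data under $c_0,c_1$, averaged over $\omega$. Let $O_0,O_1$ be the laws of the oracle restricted to $[\gamma,1-\gamma]^2$, which do not depend on $\omega$. By convexity and the triangle inequality,
\begin{equation}\label{eq:lecam}
2\mathcal D_n(\gamma)\ge\TV(O_0,O_1)-\TV(\bar P_0,\bar P_1).
\end{equation}

\paragraph{The data.} Let $\mathcal Y=(X_i,Y_{i1})_{i\le n}$ and $e_i(\omega)=\cos\{2\pi\nu F_1^\omega(Y_{i1}|X_i)\}$. The likelihood ratio $\bar L=\dd\bar P_1/\dd\bar P_0$ is the mean of $\prod_i\{1+\lambda n^{-1/2}e_i(\omega)\cos(2\pi Y_{i2})\}$ under the posterior law of $\omega$ given $\mathcal Y$. Let $\omega,\omega'$ be conditionally independent draws from that posterior. Integrating out the $Y_{i2}$ and using $e^x\le1+x+x^2$ for $|x|\le1$, we find
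\[
\E_0\bar L^2=\E\prod_i\Bigl\{1+\frac{\lambda^2}{2n}e_i(\omega)e_i(\omega')\Bigr\}\le1+\lambda^2\tau^2+\lambda^4,\qquad\tau^2=\E\bigl(\E[e_1(\omega)\mid\mathcal Y]\bigr)^2 .
\]
Therefore $2\TV(\bar P_0,\bar P_1)\le\lambda\tau+\lambda^2$.

Let $l$ index the cube that contains $X_1$, and let $w$ be the posterior density of $\omega_l$. The score $(w'/w)(\omega_l)$ is the sum of $(w_0'/w_0)(\omega_l)$ and one term for each observation in the cube. Given $\omega$ and the covariates, these terms are independent, centred and bounded by $2\delta$. Thus
\[
\Bigl(\E\int|w'|\Bigr)^2\le\pi^2+4\delta^2(1+nh^d)\le K .
\]
Now $e_1(\omega)=\cos(2\pi\nu Y_{11}+2\pi\nu\delta Q\omega_l)$, where $Q=Y_{11}(1-Y_{11})\phi\{(X_1-x_l)/h\}$. Integration by parts gives $|\E[e_1(\omega)\mid\mathcal Y]|\le(AQ)^{-1}\int|w'|$. Consequently,
\[
\tau^2\le\PP(Q\le A^{-1/2})+KA^{-1/2}.
\]
The conditional density of $Y_{11}$ is at most $2$, so this bound tends to zero as $A\to\infty$, uniformly in $n$.

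\paragraph{The oracle.} Let $\chi\ge0$ be smooth, not identically zero and supported in $(\gamma,1-\gamma)$. Put $g_1(u)=\chi(u)\cos(2\pi\nu u)$ and $g_2(u)=\chi(u)\cos(2\pi u)$. For $x,x'\in\mathbb R^n$, let $T(x,x')=n^{-1/2}\sum_i(x_i-\bar x)(x_i'-\bar x')$. With $R_{ij}$ the oracle ranks, the statistic $T_n=T(g_1(R_{\cdot1}/n),g_2(R_{\cdot2}/n))$ is a function of the restricted oracle.

If $x$ and $x'$ are independent and exchangeable, the permutation variance formula gives $\E T(x,x')^2\le2\,\E x_1^2\,\E x_1'^2$. Moreover, $\E\{g_j(R_{1j}/n)-g_j(U_{1j})\}^2\le K\nu^2/n\to0$. By bilinearity, under $c_0$,
\[
T_n=n^{-1/2}\sum_i\Bigl\{g_1(U_{i1})-\int g_1\Bigr\}\Bigl\{g_2(U_{i2})-\int g_2\Bigr\}+o_\PP(1).
\]
Let $S_n=n^{-1/2}\sum_i\zeta(U_i)$. By the central limit theorem and the Riemann--Lebesgue lemma, $(T_n,S_n)$ has a centred normal limit that does not depend on $A$ or $\lambda$. The covariance of its two components is $\frac12\int\chi\cdot\int\chi(u)\cos^2(2\pi u)\,\dd u>0$. As $\E_0S_n^2=1/4$, it follows that $\E_0(S_n\sin T_n)\to\kappa$ for some $\kappa>0$ depending only on $\chi$.

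The likelihood ratio $L=\prod_ic_1(U_i)$ satisfies
\[
\E_0(L-1-\lambda S_n)^2=\{1+\lambda^2/(4n)\}^n-1-\lambda^2/4\le\lambda^4.
\]
Hence $2\TV(O_0,O_1)\ge\E_0\{(L-1)\sin T_n\}\ge\lambda\kappa-\lambda^2+o(1)$. Choose $A$ so large that $\tau\le\kappa/4$, and then an admissible $\lambda\le\kappa/4$. By \eqref{eq:lecam}, $\liminf_n\mathcal D_n(\gamma)\ge\lambda\kappa/16$. \qed

\section{Proofs of the auxiliary results on merged ranks}\label{app:aux}

\subsection{Proof of Proposition \ref{prop:crit}}

Norms and integrals refer to the product law $c^{\otimes n}$. Let $\psi=(q_n/c^{\otimes n})^{1/2}$, a symmetric function with $\|\psi\|_2=1$. Fix an integer $L\ge2$ and divide the cube into $L^p$ congruent cells. Constants $K$ do not depend on $L$. Let $E_i$ be the operator that integrates out row $i$. Let $\Pi_i$ be the conditional expectation given the other rows and the cell of row $i$. These operators are commuting orthogonal projections.

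Put $\tilde\psi=(\tilde q_n/c^{\otimes(n-1)})^{1/2}$. By \eqref{eq:ins1}, $\psi(z,y)$ is within $o(n^{-1/2})$ of $\tilde\psi(z)\{1+H_n(z,y)\}$ in $L^2$. The function $\tilde\psi$ is in the range of $E_n$. Replacing $y$ in $\tilde\psi(z)\{1+H_n(z,y)\}$ by the centre of its cell gives a function in the range of $\Pi_n$. By \eqref{eq:ins2} and symmetry,
\[
\sum_i\|\psi-E_i\psi\|_2^2\le K+o(1),\qquad\sum_i\|\psi-\Pi_i\psi\|_2^2\le K/L+o(1).
\]
The operator $\sum_i(I-E_i)$ multiplies the Hoeffding components of order $l$ by $l$. If $\Theta$ is the projection on the components of order at most $L$, then $\|\psi-\Theta\psi\|_2^2\le K/L+o(1)$. Commuting orthogonal projections $P_l$ satisfy $I-\prod_lP_l\le\sum_l(I-P_l)$. Therefore
\begin{equation}\label{eq:poly}
\|\psi-\Theta\Pi_1\cdots\Pi_n\psi\|_2^2\le K/L+o(1).
\end{equation}

The approximating function is symmetric. It is a linear combination of products of at most $L$ cell indicators with distinct row indices, and the symmetrization of such a product is proportional to a product of falling factorials of cell counts. The function is thus of the form $g_n(N)$. Here $g_n$ is a polynomial of degree at most $L$, and $N$ is the vector of the first $L^p-1$ cell counts, centred under $c^{\otimes n}$ and divided by $n^{1/2}$. We have $\|g_n(N)\|_2\le1$.

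The coefficients of $g_n$ are bounded in $n$. Otherwise, divide by the largest one and pass to a subsequence along which the normalized polynomials converge to some $g\ne0$ and the cell probabilities converge. The limiting probabilities are positive, so $N$ converges in law under $c^{\otimes n}$ to a nondegenerate normal vector. The polynomial $g$ would vanish almost surely at this vector, which is impossible.

Define $\psi'$ and $g_n'$ in the same way for $A'$, and put $f_n=g_n^2-g_n'^2$. By \eqref{eq:poly},
\[
\|\psi^2-\psi'^2-f_n(N)\|_1\le KL^{-1/2}+o(1).
\]
Let $\varphi_n$ be $Lf_n$ truncated to $[-1,1]$, so that $|f_n|\le\varphi_nf_n+1/L$. Using the last display twice, we obtain
\[
2\TV(A,A')=\|\psi^2-\psi'^2\|_1\le\E\varphi_n\{N(A)\}-\E\varphi_n\{N(A')\}+KL^{-1/2}+o(1).
\]
The functions $\varphi_n$ are uniformly bounded and equicontinuous on compact sets. By assumption, $N(A)=O_\PP(1)$ and $N(A)-N(A')=o_\PP(1)$. The difference of expectations therefore tends to zero. Letting $L\to\infty$ completes the proof. \qed

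\subsection{Proof of Proposition \ref{prop:ins}}

\paragraph{Preliminary step: the density.}
The \emph{chamber} of a $k\times p$ array $z$ without ties is the set of arrays in $[0,1]^{k\times p}$ with the same columnwise ranks. Let $\rho(z)$ be the average of $\prod_ic(u_i)$ over that chamber, with $\rho=1$ if $k=0$. Given the labels, the strata are independent. For $b\ge1$, the array $Z_{I_b}$ is uniform on the chamber of $U_{I_b}$, so it has density $\rho$. Given $Z$ and the labels, $U_{I_b}$ has density $\prod_ic(u_i)/\rho(Z_{I_b})$ with respect to the uniform law on the chamber.

Let $q_n$ be the density of the merged array, and let $\tilde q_n$ be that of the merged array with $n-1$ rows and the same $\pi_b$. \emph{In the rest of this proof, all random variables refer to sample size $n-1$.} Summing over the label of the additional row and applying Bayes' formula gives
\begin{equation}\label{eq:bayes}
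g(y):=\frac{q_n(Z,y)}{\tilde q_n(Z)\,c(y)}=\frac{\pi_0}{c(y)}+\sum_{b=1}^m\pi_b\,\E\biggl[\frac{\rho(Z_{I_b},y)}{\rho(Z_{I_b})\,c(y)}\,\bigg|\,Z\biggr].
\end{equation}

\paragraph{First step: inserting a point into a stratum.}
In this step and the next, condition on the labels, fix $b\ge1$, let $i$ range over $I_b$, and write $k=k_b$, $\bar k=k+1$ and $\ell=\log c$. Let $r_j=\#\{i:Z_{ij}\le y_j\}$. It is binomial with parameters $(k,y_j)$ and is a function of $V$ alone. Let $v_j$ be the $r_j$th smallest of the $U_{ij}$, with $v_j=0$ if $r_j=0$. Take variables $\beta_1,\dots,\beta_p$ with law $\mathrm{Beta}(1,\bar k)$, independent of each other and of everything else, with a separate set for each stratum. Put
\[
U'_{ij}=U_{ij}+\beta_j\bigl(\ind\{U_{ij}>v_j\}-U_{ij}\bigr),\qquad U^+_j=v_j+\beta_j(1-v_j).
\]
In column $j$, this operation multiplies the $k+1$ spacings by $1-\beta_j$ and inserts a new spacing $\beta_j$ just below the new point $U_j^+$, whose rank is $r_j+1$. It maps the uniform law on the simplex of $k+1$ spacings to the uniform law on the simplex of $k+2$ spacings. If $U_{I_b}$ were uniform on the chamber of $Z_{I_b}$, then $(U',U^+)$ would thus be uniform on the chamber of $(Z_{I_b},y)$. By the preliminary step,
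\begin{equation}\label{eq:ratio}
\frac{\rho(Z_{I_b},y)}{\rho(Z_{I_b})\,c(y)}=\E[e^{\Lambda_b(y)}\mid Z],\qquad
\Lambda_b(y)=\ell(U^+)-\ell(y)+\sum_i\{\ell(U_i')-\ell(U_i)\}.
\end{equation}

\paragraph{Second step: expansion within a stratum.}
Define
\[
\Sigma_j(y)=\sum_i\dot\ell_j(U_i)\bigl(\ind\{U_{ij}>v_j\}-U_{ij}\bigr),\qquad
A_b(y)=\sum_j\bigl\{\dot\ell_j(y)(v_j-y_j)+\beta_j\Sigma_j(y)\bigr\}.
\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\Lambda_b-A_b|\le K\bigl(|v-y|^2+|\beta|+k|\beta|^2\bigr).
\end{equation}
Because $c$ has uniform margins, $\E[\dot\ell_j(U_i)\mid U_{ij}]=0$. Given $V$, $\beta$ and column $j$ of $U$, the variable $\Sigma_j$ is therefore a sum of $k$ independent, centred and bounded terms. Its conditional moment generating function at $x$ is at most $e^{Kkx^2}$. For $q\le16$ we also have $\|\beta_j\|_q\le K/\bar k$ and, as in \eqref{eq:DKW}, $\|v_j-y_j\|_q\le K\bar k^{-1/2}$. Finally, $\E v_j=ky_j/\bar k$. Hence
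\begin{equation}\label{eq:mom}
|\E A_b|\le K/\bar k,\qquad\|A_b\|_8\le K\bar k^{-1/2},\qquad\|\Lambda_b-A_b\|_8\le K/\bar k .
\end{equation}

For the increments, suppose that $\delta=y_j-y_j'\ge0$. The difference $v_j(y_j)-v_j(y_j')$ is a sum of $N$ uniform spacings, where $N$ is binomial with parameters $(k,\delta)$. Given $N$, its first two moments are $N/\bar k$ and $N(N+1)/\{\bar k(\bar k+1)\}$. It follows that
\[
\E\{v_j(y_j)-v_j(y'_j)-\delta\}^2=\frac{2k\delta-2(k-1)\delta^2}{\bar k(\bar k+1)}\le\frac{2\delta}{\bar k}.
\]
Similarly, $\Sigma_j(y)-\Sigma_j(y')$ consists of $N$ conditionally independent, centred and bounded terms. Its second moment is at most $Kk\delta$, and it is independent of $\beta$. As $\dot\ell_j$ is Lipschitz,
\begin{equation}\label{eq:incr}
\E\{A_b(y)-A_b(y')\}^2\le K|y-y'|/\bar k .
\end{equation}

Let $\Omega_b=\{\max_j\beta_j\le\bar k^{-1/2}\}$, so that $\PP(\Omega_b^c)\le p\exp(-\bar k^{1/2})$. On $\Omega_b$, \eqref{eq:taylor} gives $\Lambda_b\le K+\sum_j\beta_j\Sigma_j$. H\"older's inequality and the bound on the moment generating functions yield $\E(e^{4\Lambda_b}\ind_{\Omega_b})\le K$. Since $|e^x-1-x|\le x^2(1+e^x)$, we deduce from \eqref{eq:mom} that
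\begin{equation}\label{eq:good}
\|e^{\Lambda_b}\ind_{\Omega_b}-1-A_b\|_2
\le\|\Lambda_b^2(1+e^{\Lambda_b})\ind_{\Omega_b}\|_2+\|\Lambda_b-A_b\|_2+\|(1+A_b)\ind_{\Omega_b^c}\|_2\le K/\bar k .
\end{equation}

On $\Omega_b^c$ we bound only a first moment. Given $V$, the expectation of $c(y)e^{\Lambda_b}\ind_{\Omega_b^c}$ equals that of $c(U^+)\prod_ic(U_i')\ind_{\Omega_b^c}$ computed with iid \emph{uniform} $U_i$. In that computation, $(U',U^+)$ is a uniform sample of size $\bar k$ conditioned on its last point having ranks $(r_j+1)_j$, an event of probability $\bar k^{-p}$. On $\Omega_b^c$, some column of this sample has a spacing larger than $\bar k^{-1/2}$. The expectation is thus at most $\bar k^p$ times the probability of such a spacing in a sample of size $\bar k$ from $c$. Each column of the latter is iid uniform, whence
\begin{equation}\label{eq:bad}
\E(e^{\Lambda_b}\ind_{\Omega_b^c})\le K\bar k^{p+1}\exp(-\bar k^{1/2}).
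\end{equation}

\paragraph{Third step: averaging over the strata.}
We remove the conditioning on the labels $B$. As $k_b$ is binomial with parameters $(n-1,\pi_b)$, we have $\E\bar k_b^{-2}\le2(n\pi_b)^{-2}$. Set
\[
H_n(Z,y)=\frac12\,\E\Bigl[\sum_{b=1}^m\pi_b\bigl\{A_b(y)-\E[A_b(y)\mid B]\bigr\}\,\Big|\,Z\Bigr].
\]
Given $B$, the summands are independent and centred. By Jensen's inequality and \eqref{eq:mom},
\[
\E H_n^2\le K\sum_b\pi_b^2\,\E\bar k_b^{-1}\le K/n.
\]
The same argument with \eqref{eq:incr} completes the proof of \eqref{eq:ins2}. By the triangle inequality,
\[
\|H_n\|_4^2\le K\Bigl\{\sum_b(\pi_b/n)^{1/2}\Bigr\}^2\le Km/n .
\]

By \eqref{eq:bayes} and \eqref{eq:ratio}, $g=g_1+g_2$, where $g_2=\sum_b\pi_b\E[e^{\Lambda_b}\ind_{\Omega_b^c}\mid Z]$ and $g_1\ge0$. From \eqref{eq:bad}, (H1) and Chernoff's bound for $k_b$, we get $\E g_2=o(1/n)$. From \eqref{eq:mom} and \eqref{eq:good},
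\[
\|g_1-1-2H_n\|_2\le K\pi_0+K\sum_b\pi_b\|\bar k_b^{-1}\|_2\le K(\pi_0+m/n).
\]
Lemma~\ref{lem:sqrt} and the inequality $|g^{1/2}-g_1^{1/2}|\le g_2^{1/2}$ now give
\[
\|g^{1/2}-1-H_n\|_2\le(\E g_2)^{1/2}+2\|g_1-1-2H_n\|_2+8\|H_n\|_4^2=o(n^{-1/2}),
\]
by (H1). All bounds are uniform in $y$, so \eqref{eq:ins1} holds. \qed

\subsection{Proof of Theorem \ref{thm:merge}}

A single stratum satisfies (H1), so Proposition~\ref{prop:ins} applies to both $Z$ and $Z^\circ$. So does the expansion \eqref{eq:lin}, with $W=U$ and $\eps_b=0$. Since $\G_j^Z=\G_j^V=\G_j^{Z^\circ}$, it gives $\|\G^Z\|_\infty=O_\PP(1)$ and $\|\G^Z-\G^{Z^\circ}\|_\infty=o_\PP(1)$. The claim follows from Proposition~\ref{prop:crit}. \qed

\section{Analytical results}

\begin{lemma}\label{lem:boundary}
Let $\gamma>0$, let $\gamma_1$ and $\chi$ be as in Appendix~\ref{app:main}, and let $U\sim C$. There is a randomized function $U^*$ of $U$, with uniform margins and distribution function $C^*$, such that $U_j^*$ and $U_j$ agree at level $\gamma_1$ for all $j$. Under \textup{(G1)}, $C^*\in\Hol_{2,K}$ on $[0,1]^p$. If \textup{(G2)} holds too, its density satisfies $\log c^*\in\Hol_{2,K}$. The constant $K$ depends only on $M$, $p$ and $\chi$.
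\end{lemma}

\begin{proof}
Let $Q_-$ and $Q_+$ be the distribution functions with densities proportional to $1-\chi$ on $[0,1/2]$ and on $[1/2,1]$. Independently for each $j$, keep $U_j$ with probability $\chi(U_j)$. Otherwise redraw it from $Q_-$ or $Q_+$, according to the half that contains it. This preserves the uniform law and the projection on $[\gamma_1,1-\gamma_1]$. Define
\[
\mathcal Af(u)=\chi(u)f(u)-\int_0^u\chi'f+Q_-(u)\int_0^{1/2}\chi'f+Q_+(u)\Bigl\{f(1)+\int_{1/2}^1\chi'f\Bigr\}.
\]
For $f=\ind\{x\le\cdot\}$, we have $\mathcal Af(u)=\PP(U_j^*\le u\mid U_j=x)$. By Fubini's theorem, $C^*$ results from applying $\mathcal A$ to each variable of $C$. The operator uses only values on $J\cup\{1\}$ and has smooth coefficients, so (G1) gives $C^*\in\Hol_{2,K}$. The derivative $(\mathcal Af)'$ equals $\chi f'$ plus the last two terms of the display with $Q_\pm'$ in place of $Q_\pm$. Hence (G2) gives $c^*\in\Hol_{2,K}$.

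Under (G2), the law of $U$ dominates $1/M$ times Lebesgue measure on $J^p$. The randomization maps Lebesgue measure on $J$ to a measure with density at least $\chi+\theta(1-\chi)\ge\theta$, where $\theta>0$ is the smaller of the masses that $Q_-$ and $Q_+$ give to $J$. Therefore $c^*\ge\theta^p/M$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
For $z\ge0$ and $x\in\mathbb R$, we have $|z^{1/2}-1-x/2|\le2|z-1-x|+2x^2$.
\end{lemma}

\begin{proof}
If $|x|\le1$, then $1+x/2\ge1/2$, so the left-hand side is at most $2|z-(1+x/2)^2|$. If $|x|>1$, it is at most $|z-1|+|x|/2\le|z-1-x|+3x^2/2$.
\end{proof}

\end{document}
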